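# Residual projection without resampling: fixed overlapping blocks match volume sampling up to constant factors

Claude

*Autonomous unpublished manuscript*

**Block projection methods for a linear inverse problem become insensitive to the dominant singular values of the regression matrix when a new block of columns is drawn by volume sampling at every step. Agents that store fixed blocks, as in the parallel residual projection (PRP), cannot resample, and even the best partition can be arbitrarily slower. We prove that overlap closes this gap for every matrix. If the matrix has rank $r$ and $s\le r$, there are at most $10r/s$ fixed blocks, each with fewer than $2s$ columns, that attain the rate of $s$-column volume sampling up to a universal constant. This holds both per parallel stage and per step of a deterministic cyclic sweep. In particular, a periodic schedule with period $O(r)$ attains the randomized Kaczmarz rate up to a constant. For full column rank, repeating only a fraction $\varepsilon$ of the columns, besides $s-1$ columns shared by all blocks, costs a factor $\varepsilon$ for the equally weighted PRP and $\varepsilon^2$ for the contraction of one sweep. Both factors are optimal in the worst case, unless the repeated columns fill only logarithmically many blocks. The blocks are computed offline from the whole matrix, deterministically and with polynomially many arithmetic operations.**

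## Background

Many tasks in imaging, geophysics and network inference reduce to the linear inverse problem (LIP)

$$\min_x\|Ax-b\|,\qquad A\in\mathbb R^{m\times n},\tag{1}$$

with a matrix too large for one device. A projection method takes a block of columns and subtracts from the residual its projection onto their span. In the parallel residual projection (PRP) of Miao, Narayanan and Li¹, each agent stores one block and the corrections are averaged at every stage. These authors observe that finer partitions need not be faster, and they leave open how the columns should be assigned.

Much stronger guarantees are known when the blocks are random. The randomized Kaczmarz and coordinate descent methods²˒³ depend on the average squared singular value instead of the largest one. Volume sampling of blocks also removes the leading singular values from that average⁴˒⁵, and this underlies recent solvers that outperform preconditioning⁶. These methods draw a new block at each step, so they do not apply to agents with fixed data.

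Two examples suggest that the resampling is essential. Tu et al.⁷ showed that a fixed partition can be arbitrarily slower than random blocks. Sun and Ye⁸ showed that cyclic coordinate descent can be slower than its randomized version by a factor of order $n^2$. Their matrix is invariant under permutations, so no ordering helps.

Existing remedies are partial. Needell and Tropp⁹ use a fixed paving in random order, and Oswald and Zhou¹⁰ obtain a good fixed order from the Kadison–Singer theorem. Both bounds depend on the largest singular value. Dereziński, Needell, Rebrova and Yang¹¹ reuse $O((n/s)\log n)$ blocks of size $s$, but they first mix all the data by a Hadamard transform and then visit the blocks at random. Lok and Rebrova¹² remove the leading singular values with a fixed pivot set and sample the remaining coordinates.

In this work, we show that fixed blocks of original columns, with constant replication and in a fixed order, attain the volume-sampling rate up to a constant on every matrix. To our knowledge this is new even for blocks of one column. We also determine the worst-case loss as the replication decreases toward one.

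## Methods

Let $V$ be the column space of $A$, let $r=\dim V\ge1$, and let $\lambda_1\ge\dots\ge\lambda_r>0$ be the nonzero eigenvalues of $A^\top A$. For a set $T$ of columns, $P_T$ is the orthogonal projector onto their span. All operators act on $V$, which contains the error, that is, the current residual minus the least-squares residual.

A *layout* is a list of blocks $T_1,\dots,T_N$, which may overlap. Its storage is $\sum_i|T_i|$. A cyclic sweep multiplies the error by $Q=(I-P_{T_N})\cdots(I-P_{T_1})$. A PRP stage with equal weights, in which corrections to shared unknowns are added, multiplies it by $I-N^{-1}\sum_iP_{T_i}$. Define

$$g_{\rm cyc}=1-\|Q\|^2,\qquad g_{\rm par}=\lambda_{\min}\Big(\sum_{i=1}^NP_{T_i}\Big).\tag{2}$$

A PRP stage then contracts the error by the factor $1-g_{\rm par}/N$.

Our benchmark draws a set $T$ of $s$ columns with probability proportional to $\det(A_T^\top A_T)$. The smallest eigenvalue of $\mathbb E P_T$ is known⁴ to be

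$$\mu_s=\frac{\lambda_r\,e_{s-1}(\lambda_1,\dots,\lambda_{r-1})}{e_s(\lambda_1,\dots,\lambda_r)},\tag{3}$$

where $e_j$ is the $j$th elementary symmetric polynomial. After $N$ independent steps, the worst-case relative mean squared error lies between $(1-\mu_s)^{2N}$ and $(1-\mu_s)^N$. The rate has a lower bound that ignores the leading eigenvalues:

$$\frac{r\mu_s}{s}\ge\frac1{4\bar\kappa_s},\qquad\text{where}\quad\bar\kappa_s=\frac1{r\lambda_r}\sum_{i>s/2}\lambda_i .\tag{4}$$

Our main result is that, **for every $A$ and every $1\le s\le r$, some layout with $N\le10r/s$ blocks of fewer than $2s$ columns satisfies**

$$\min\{g_{\rm cyc},g_{\rm par}\}\ \ge\ c\,\frac{r\mu_s}{s}\ \ge\ \frac c{10}N\mu_s,\tag{5}$$

where $c>0$ is universal (see Supplementary Information, Section S.4, Theorem S.1). One sweep over these $N$ blocks is therefore worth a constant times $N$ freshly sampled blocks. One PRP stage is worth a constant fraction of a sampled block.

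When $A$ has full column rank, the construction can start from any ordered partition $S_1,\dots,S_p$. It appends sets of at most $k$ columns, containing at most $\rho\le n$ columns in total, and gives every block a common set of $s-1$ columns. The appended sets can be chosen to give

$$g_{\rm cyc}\ge c\Big(\frac\rho n\Big)^2\frac{n\mu_s}s,\qquad\text{or to give}\qquad g_{\rm par}\ge c\,\frac\rho n\,\frac{n\mu_s}s\tag{6}$$

(see Supplementary Information, Section S.4, Theorem S.2).

The shared columns remove the leading singular values, as in Lok and Rebrova¹². A determinant inequality then shows that a sweep over any partition leaves only a few very slow directions. The appended columns eliminate those directions.

We choose these columns greedily with a moving barrier, following Batson, Spielman and Srivastava¹³. Their argument treats sums, where a new term never undoes earlier progress. In a product, each projection also rotates the slow directions, and our bound on the advance of the barrier in one step can be very small. The main new idea is to track the product together with the sum of the same projectors. The product of the advances then telescopes into a ratio of determinants, which can be bounded from below.

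## Results

We give two applications and then describe the matrices on which the guarantees are tight.

**Example 1: Periodic Kaczmarz schedules.** Take $s=1$ and apply (5) to the transposed matrix of a consistent linear system of rank $r$. There is a list of at most $10r$ equations whose cyclic repetition attains the rate of Strohmer and Vershynin², up to a universal constant. Rescaling equations does not change the projectors, so the same statement holds for any other sampling distribution, including the optimal one.

For an invertible system, (6) shows that a period of $n+\rho$, with $1\le\rho\le n$, loses at most a factor $O((n/\rho)^2)$ in the one-sweep gap. Thus the $n^2$ gap of Sun and Ye⁸ becomes a constant once any fixed fraction of extra steps is allowed in each sweep.

**Example 2: Preconditioning with small overlap.** Let $G$ be an $n\times n$ positive definite matrix and take $A=G^{1/2}$. For $k\le n$ and $1/n\le\varepsilon\le1$, start from $\lceil n/k\rceil$ sets of size at most $k$, and put $\rho=\lceil\varepsilon n\rceil$ and $s=\lceil\varepsilon k\rceil$. The resulting layout has blocks of size at most $(1+\varepsilon)k$ and storage at most $(1+6\varepsilon)n$.

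A forward sweep followed by a backward sweep is a symmetric block Gauss–Seidel preconditioner. The preconditioned matrix is similar to $I-Q^\top Q$, so (4) and (6) bound its condition number by $O(\bar\kappa_s/\varepsilon^2)$. Conjugate gradients reaches relative energy error $\eta$ in $O(\varepsilon^{-1}\sqrt{\bar\kappa_s}\log(2/\eta))$ iterations. For $k=1$ and fixed $\varepsilon$, this deterministic iteration matches the bound of Lee and Sidford¹⁴ for accelerated randomized coordinate descent.

**Example 3: Worst-case matrices.** Three families of matrices show that each part of the guarantee is needed (see Supplementary Information, Section S.5).

- *The rate.* For every positive spectrum, there is a matrix on which no choice of blocks of size $h\le n/4$ improves on $\mu_{4h}$ by more than a constant factor. This allows unlimited storage and arbitrary weights (Theorem S.3).
- *The repeated columns.* For blocks of size at most $h$, both bounds in (6) are optimal up to constants once $\rho$ exceeds a universal multiple of $h\log(en/h)$. For single columns they are optimal for all $1\le\rho\le n$ (Theorem S.4).
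- *The shared columns.* A gap independent of the $s-1$ leading eigenvalues requires, in the worst case, $\sum_i(|T_i|-s+1)_+\ge n-s+1$. For $s\ge2$ this excludes every partition into two or more parts (Theorem S.5).

## Discussion

The construction accepts any initial partition. Agents can therefore keep the data they already hold, provided that they receive the shared columns and that further agents store the appended blocks.

The results are structural. Computing the layout requires the whole matrix and, as presented, costs more than one direct solve. The layout does not depend on $b$ and can be reused, but a fast distributed construction remains open. Our proof gives $c=10^{-7}$, which we have not tried to optimize.

The lower bounds are worst-case statements, and a particular matrix may admit a better layout. Theorem S.4 concerns equal weights and the norm of one sweep. That norm determines the asymptotic rate of the symmetrized sweep, but repeated forward sweeps may converge faster than it indicates.

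## Conclusions

The volume-sampling rate does not require sampling. Up to universal constants, every matrix attains it with fixed overlapping blocks whose total size is linear in the rank, in parallel or in cyclic order. The known separations between fixed and random blocks⁷˒⁸ depend on each column being used exactly once.

## Data availability

No data were generated or analyzed.

# Supplementary Information

## S.1 The volume-sampling rate and the shared columns

For $0\le j<s\le r$,

$$\mu_s\le\frac sr,\qquad\frac1{\mu_s}\le1+\frac1{(s-j)\lambda_r}\sum_{j<i<r}\lambda_i.\tag{S.1}$$

The first inequality holds because $\mathbb EP_T$ has trace $s$. The second follows from an inequality of Guruswami and Sinop¹⁵. Write $e'_l=e_l(\lambda_1,\dots,\lambda_{r-1})$, so that $1/\mu_s=1+e'_s/(\lambda_re'_{s-1})$. Every $s$-set has at least $s-j$ indices above $j$, and hence $(s-j)e'_s\le e'_{s-1}\sum_{j<i<r}\lambda_i$. Taking $j=\lfloor s/2\rfloor$ and using $\bar\kappa_s\ge1/2$ gives (4).

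**Lemma S.1.** *For $1\le s\le r$, there are a set $C$ of $s-1$ columns and a positive multiple $\hat A$ of $(I-P_C)A$ such that $\|\hat A\|_F^2\le1$ and $\hat A\hat A^\top\succeq(\mu_s/s)I$ on the range of $\hat A$.*

*Proof.* Write $e_l=e_l(\lambda_1,\dots,\lambda_r)$. Appending a column $a$ to $C$ multiplies its Gram determinant by $\|(I-P_C)a\|^2$. Therefore

$$\sum_{|C|=s-1}\det(A_C^\top A_C)\,\|(I-P_C)A\|_F^2=s\,e_s,\qquad\sum_{|C|=s-1}\det(A_C^\top A_C)=e_{s-1}.$$

Some $C$ thus satisfies $\|(I-P_C)A\|_F^2\le se_s/e_{s-1}\le s\lambda_r/\mu_s$. The conditional-expectation algorithm of Deshpande and Rademacher¹⁶ finds such a set. Also, $(I-P_C)AA^\top(I-P_C)\succeq\lambda_r(I-P_C)$. Multiply $(I-P_C)A$ by $\sqrt{\mu_s/(s\lambda_r)}$. ∎

## S.2 Products of projections

The next lemma is a variant of Gao's union bound¹⁷.

**Lemma S.2.** *Let $P_1,\dots,P_N$ be orthogonal projectors, and let $Q$ be the product of the factors $I-P_i$ in any order. If $0\preceq X\preceq I$, then*

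$$I-Q(I-X)Q^\top\preceq2X+4\sum_iP_i .$$

*In particular, $g_{\rm cyc}\le4g_{\rm par}$ for every layout.*

*Proof.* Number the projectors in the order in which $Q^\top$ applies them. Put $v_0=v$, $v_i=(I-P_i)v_{i-1}$ and $d_i=v-v_i$. The decomposition $d_i=P_iv+(I-P_i)d_{i-1}$ is orthogonal. Taking squared norms and summing gives

$$\|d_N\|^2+\sum_i\|P_id_{i-1}\|^2=\sum_i\|P_iv\|^2 .$$

Consequently,

$$\|v\|^2-\|v_N\|^2=\sum_i\|P_iv-P_id_{i-1}\|^2\le4\sum_i\|P_iv\|^2-2\|d_N\|^2 .$$

Add the inequality $v_N^\top Xv_N\le2v^\top Xv+2\|d_N\|^2$. The last assertion is the case $X=0$. ∎

The following proof combines the triangular representation of a sweep, familiar from Xu and Zikatanov¹⁸, with a determinant estimate for triangular truncation in the style of Gohberg and Krein¹⁹.

**Lemma S.3.** *Let $A=[A_1,\dots,A_p]$ have $n$ columns, and let $\Sigma=AA^\top$ satisfy $\operatorname{tr}\Sigma\le n$. Let $Q_0$ be the sweep over this partition and put $H=I-Q_0Q_0^\top$. Then $H\succ0$ on $V$, and*

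$$\log\det(I+t^2H^{-1}\Sigma)\le2nt\qquad\text{for all }t>0.$$

*Proof.* Let the columns of $W_i$ be an orthonormal basis of the range of $A_i$, and put $P_i=W_iW_i^\top$. For $v\in V$, define $Zv=(z_1,\dots,z_p)$ by

$$z_i=W_i^\top(I-P_{i+1})\cdots(I-P_p)v .$$

Pythagoras' theorem gives $H=Z^\top Z$. The vector $v-\sum_{i\ge j}W_iz_i$ equals $(I-P_j)\cdots(I-P_p)v$, so it is orthogonal to the columns of $A_j$. Hence $A=Z^\top Y$, where the block $Y_{ij}$ equals $W_i^\top A_j$ for $i\ge j$ and is zero otherwise. Since $A$ maps onto $V$, the map $Z$ is injective. Thus $H\succ0$ and

$$A^\top H^{-1}A=Y^\top Z(Z^\top Z)^{-1}Z^\top Y\preceq Y^\top Y .$$

Let $\Gamma$ be the Gram matrix of $[A_1,W_1,\dots,A_p,W_p]$, so that $\operatorname{tr}\Gamma\le2n$. Let $L$ be the lower triangular matrix with $L+L^\top=\Gamma$. Then $Y$ is a submatrix of $L$. Since $\Gamma\succeq0$, we have $I+t^2L^\top L\preceq(I+tL)^\top(I+tL)$. Therefore

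$$\det(I+t^2Y^\top Y)\le\det(I+t^2L^\top L)\le\prod_i\Big(1+\frac{t\Gamma_{ii}}2\Big)^2\le e^{2nt}.$$

Finally, $\det(I+t^2H^{-1}\Sigma)=\det(I+t^2A^\top H^{-1}A)$. ∎

## S.3 Selection of the repeated columns

**Lemma S.4.** *Let $A$ have columns $a_1,\dots,a_n$. Suppose that $\Sigma=AA^\top$ satisfies $\operatorname{tr}\Sigma\le n$ and $\Sigma\succeq\alpha I$ on $V$, where $0<\alpha\le1$. Let $k\ge1$ and $1\le\rho\le n$ be integers, and put $t=\rho/(500n)$. Suppose that $0<\gamma\le t$, that $0\prec H\preceq I$, and that*

$$\log\det(I+\gamma H^{-1}\Sigma)\le2nt.\tag{S.2}$$

*Then there is a list of at most $\lceil\rho/k\rceil$ sets, each of size at most $k$ and of total size at most $\rho$, whose sweep $\hat Q$ satisfies*

$$\|\hat Q(I-H)\hat Q^\top\|\le e^{-\gamma\alpha}.$$

*Proof.* Put $\Lambda=nt/\gamma\ge n$. Inequality (S.2) remains true with $\alpha I$ in place of $\Sigma$. Applying $x/(1+x)\le\log(1+x)$ to the eigenvalues in both versions gives

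$$\operatorname{tr}\big((H+\gamma\Sigma)^{-1}\Sigma\big)\le2\Lambda,\qquad\operatorname{tr}(H+\gamma\alpha I)^{-1}\le2\Lambda/\alpha.\tag{S.3}$$

*The procedure.* We maintain matrices $M_i,U_i$ and a scalar $\theta_i$, and we write

$$B_i=I-\theta_iM_i,\qquad\Phi_i=\operatorname{tr}(B_i^{-1}-I).$$

Initially $M_0=I-H$, $\theta_0=(1+\gamma\alpha)^{-1}$ and $U_0=B_0+\gamma\Sigma$. Then $H\preceq B_0\preceq I$, and

$$\Phi_0=\operatorname{tr}\big(M_0(H+\gamma\alpha I)^{-1}\big)\le\frac{2\Lambda}\alpha,\qquad\frac{\det U_0}{\det B_0}\le e^{2nt}.\tag{S.4}$$

We select $\rho$ columns one at a time and start a new set after every $k$ selections. If some $M_i$ vanishes, we stop, and the conclusion is immediate.

At step $i$, let $P$ project onto the span of the columns already in the current set. Put

$$\tilde a_j=(I-P)a_j,\qquad E=B_{i-1}^{-2}-B_{i-1}^{-1}.$$

Among the indices with $\tilde a_j\ne0$, select one that maximizes

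$$\frac{\tilde a_j^\top E\,\tilde a_j}{\tilde a_j^\top(I+U_{i-1}^{-1})\tilde a_j}.\tag{S.5}$$

With $q_i=\tilde a_j/\|\tilde a_j\|$, set

$$M_i=(I-q_iq_i^\top)M_{i-1}(I-q_iq_i^\top),\qquad U_i=U_{i-1}+q_iq_i^\top,$$

$$\beta_i=\frac{1+q_i^\top U_{i-1}^{-1}q_i}{q_i^\top B_{i-1}^{-1}q_i},\qquad\delta_i=\frac{\alpha\beta_i}{30\Lambda},\qquad\theta_i=\frac{\theta_{i-1}}{1-\delta_i}.$$

The vectors $q_i$ of one set $S$ form an orthonormal basis of its span, so their factors $I-q_iq_i^\top$ multiply to $I-P_S$. Hence $M_\rho=\hat Q(I-H)\hat Q^\top$.

We prove by induction that $B_i\succ0$, $\theta_i\ge\theta_0$ and $\Phi_i\le\Phi_0$.

*Comparison of the product with the sum.* Let $Q_i=(I-q_iq_i^\top)\cdots(I-q_1q_1^\top)$. Whenever $\theta_i\ge\theta_0$, Lemma S.2 gives

$$B_i\preceq I-Q_i(I-B_0)Q_i^\top\preceq2B_0+4\sum_{l\le i}q_lq_l^\top\preceq4U_i.\tag{S.6}$$

By the induction hypothesis, $U_{i-1}^{-1}\preceq4B_{i-1}^{-1}$ and $I\preceq B_{i-1}^{-1}$. Thus $0<\beta_i\le5$. Since $1+\Phi_0\le3\Lambda/\alpha$, it follows that

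$$\delta_i(1+\Phi_0)\le\tfrac12.\tag{S.7}$$

In particular, $\theta_i\ge\theta_{i-1}$.

*Gain from the projection.* We have $E\succeq0$, and $EP=0$ because $M_{i-1}P=0$. The numerators in (S.5) therefore sum to $\operatorname{tr}(E\Sigma)\ge\alpha\operatorname{tr}E>0$. This also shows that an admissible index exists.

Since $U_{i-1}\succeq P$, we have $PU_{i-1}^{-1}P\preceq P$. The $j$th denominator is thus at most

$$\|\tilde a_j\|^2+2a_j^\top U_{i-1}^{-1}a_j+2\|Pa_j\|^2\le2\|a_j\|^2+2a_j^\top U_{i-1}^{-1}a_j .$$

By (S.3) and $U_{i-1}\succeq H+\gamma\Sigma$, the denominators sum to at most $2n+4\Lambda\le6\Lambda$. The maximum of (S.5) is therefore at least $\alpha\operatorname{tr}E/(6\Lambda)$. Multiplying by $\beta_i$ gives

$$\frac{q_i^\top Eq_i}{q_i^\top B_{i-1}^{-1}q_i}\ge5\delta_i\operatorname{tr}E.\tag{S.8}$$

Put $B'=I-\theta_{i-1}M_i$. This operator is the identity on $q_i$ and equals the compression of $B_{i-1}$ on $q_i^\perp$, so $B'\succ0$. The block inversion formula gives

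$$B'^{-1}=q_iq_i^\top+B_{i-1}^{-1}-\frac{B_{i-1}^{-1}q_iq_i^\top B_{i-1}^{-1}}{q_i^\top B_{i-1}^{-1}q_i},\qquad\frac{\det B'}{\det B_{i-1}}=q_i^\top B_{i-1}^{-1}q_i.\tag{S.9}$$

Taking traces and using (S.8), we get $\operatorname{tr}(B'^{-1}-I)\le\Phi_{i-1}-5\delta_i\operatorname{tr}E$.

*Cost of moving the barrier.* Let $x$ range over the eigenvalues of $B'^{-1}-I$. They are nonnegative and sum to at most $\Phi_0$. The ordered eigenvalues of $M_i$ do not exceed those of $M_{i-1}$, so $\sum x(1+x)\le\operatorname{tr}E$.

The eigenvalue $1/(1+x)$ of $B'$ corresponds to the eigenvalue

$$\frac{1-\delta_i(1+x)}{(1+x)(1-\delta_i)}$$

of $B_i$, which is positive by (S.7). Using (S.7) again,

$$\Phi_i=\sum\frac x{1-\delta_i(1+x)}\le\sum x+2\delta_i\sum x(1+x)\le\Phi_{i-1}.$$

This completes the induction. The same eigenvalues give

$$\frac{\det B_i}{\det B'}=\prod\Big(1-\frac{\delta_ix}{1-\delta_i}\Big)\ge1-\frac{\delta_i\Phi_0}{1-\delta_i}\ge\frac12.\tag{S.10}$$

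*Total advance.* By (S.9), (S.10) and the determinant formula for a rank-one update,

$$\beta_i\ge\frac12\cdot\frac{\det U_i}{\det U_{i-1}}\cdot\frac{\det B_{i-1}}{\det B_i}.$$

If $v$ is orthogonal to $q_1,\dots,q_\rho$, then $Q_\rho^\top v=v$. The first inequality in (S.6) then gives $v^\top B_\rho v\le v^\top B_0v\le v^\top U_\rho v$. Hence at most $\rho$ eigenvalues of $U_\rho^{-1/2}B_\rho U_\rho^{-1/2}$ exceed 1, and by (S.6) none exceeds 4. So $\det B_\rho\le4^\rho\det U_\rho$. Telescoping and using (S.4), we obtain

$$\prod_{i=1}^\rho\beta_i\ge8^{-\rho}e^{-2nt}.$$

Since $2nt=\rho/250$, the arithmetic–geometric mean inequality gives $\sum_i\beta_i\ge\rho e^{-1/250}/8$. As $\rho/\Lambda=500\gamma$,

$$\sum_i\delta_i\ge\frac{500\,e^{-1/250}}{240}\,\gamma\alpha\ge2\gamma\alpha .$$

Finally, $B_\rho\succ0$ implies $\|M_\rho\|<1/\theta_\rho=(1+\gamma\alpha)\prod_i(1-\delta_i)\le e^{-\gamma\alpha}$. ∎

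## S.4 Convergence with fixed blocks

Let $c=10^{-7}$.

**Theorem S.1.** *Let $A$ have rank $r$ and let $1\le s\le r$. There is a layout of at most $10r/s$ blocks, each with fewer than $2s$ columns, such that $\min\{g_{\rm cyc},g_{\rm par}\}\ge c\,r\mu_s/s$.*

**Theorem S.2.** *Let $A$ have full column rank $n$, and let $S_1,\dots,S_p$ be any ordered partition of its columns. Let $k\ge1$ and $1\le s,\rho\le n$ be integers. There are a set $C$ of $s-1$ columns and at most $\lceil\rho/k\rceil$ further sets $S_{p+1},\dots,S_N$, each of size at most $k$ and of total size at most $\rho$, such that the layout $T_i=C\cup S_i$ satisfies*

$$g_{\rm cyc}\ge c\,\frac{\rho^2\mu_s}{ns}.$$

*A possibly different choice of the further sets gives $g_{\rm par}\ge c\,\rho\mu_s/s$.*

*Proof of both theorems.* First suppose that $A$ satisfies the normalization of Lemma S.4, and fix a partition of its columns.

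For the cyclic gap, take $H=I-Q_0Q_0^\top$ and $\gamma=t^2$. Lemma S.3 verifies (S.2). The full sweep $Q=\hat QQ_0$ satisfies $QQ^\top=\hat Q(I-H)\hat Q^\top$, so

$$g_{\rm cyc}\ge1-e^{-\alpha t^2}\ge\frac{\alpha\rho^2}{5\cdot10^5\,n^2}.\tag{S.11}$$

For the parallel gap, put $\Pi=\sum_{i\le p}P_{S_i}\succ0$, and take $H=(I+\Pi^{-1})^{-1}$ and $\gamma=t$. Since $\Pi\succeq P_{S_i}$, every column satisfies $a_j^\top\Pi^{-1}a_j\le\|a_j\|^2$. Hence $\operatorname{tr}(H^{-1}\Sigma)\le2n$, which verifies (S.2). Lemmas S.4 and S.2, together with $H\preceq\Pi$, give

$$(1-e^{-\alpha t})I\preceq I-\hat Q(I-H)\hat Q^\top\preceq2\Pi+4\sum_{i>p}P_{S_i}.$$

Therefore

$$g_{\rm par}\ge\frac{\alpha\rho}{4000\,n}.\tag{S.12}$$

For a general $A$, take $C$ and $\hat A$ from Lemma S.1, and let $\hat P_S$ denote the projectors of $\hat A$. Then $P_{C\cup S}=P_C+\hat P_S$, and $V$ is the orthogonal sum of the span of $C$ and the range of $\hat A$. Every $P_{C\cup S}$ is the identity on the span of $C$. A lower bound of at most 1 on either gap of $(S_i)$ for $\hat A$ therefore also holds for $(C\cup S_i)$ and $A$.

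For Theorem S.2, apply (S.11) and (S.12) to $\sqrt n\,\hat A$ with $\alpha=n\mu_s/s$. This value is at most 1 by (S.1).

For Theorem S.1, we use the theorem of Batson, Spielman and Srivastava¹³ in the following form. If $\hat A$ has rank at most $r$, one can deterministically select and positively rescale at most $4r$ of its columns to form a matrix $\tilde A$ with

$$\hat A\hat A^\top\preceq\tilde A\tilde A^\top\preceq9\hat A\hat A^\top .$$

Pad $\tilde A$ with zero columns to exactly $4r$ columns, multiply it by $\sqrt{4r/9}$, and partition it into $\lceil4r/s\rceil$ sets of size at most $s$. Apply (S.11) with $n=\rho=4r$, $k=s$ and $\alpha=4r\mu_s/(9s)\le1$. Discard the padding and add $C$ to each set.

There are at most $2\lceil4r/s\rceil\le10r/s$ blocks, each of size at most $2s-1$, and $g_{\rm cyc}\ge8\cdot10^{-7}\,r\mu_s/s$. Lemma S.2 gives $g_{\rm par}\ge g_{\rm cyc}/4$. ∎

Each selection in Lemma S.4 needs a bounded number of matrix products and inversions. Together with the two cited selection algorithms¹³˒¹⁶, this makes the construction deterministic, with polynomially many arithmetic operations.

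## S.5 Optimality

The first construction adapts a lower-bound technique for numerical integration due to Krieg and Vybíral²⁰.

**Theorem S.3.** *For any $\lambda_1\ge\dots\ge\lambda_n>0$, there are a matrix $A$ with these squared singular values and a unit vector $v\in V$ such that $\|P_Tv\|^2\le\mu_{4h}$ whenever $|T|\le h\le n/4$. Hence any $N$ blocks of size at most $h$ satisfy $\|Qv\|^2\ge1-4N\mu_{4h}$. They also satisfy $\lambda_{\min}(\sum_iw_iP_{T_i})\le\mu_{4h}$ for all nonnegative weights with sum 1.*

*Proof.* Let $\psi_0,\dots,\psi_{n-1}$ be the real orthonormal Fourier basis of $\mathbb R^n$ in order of increasing frequency, so that $\psi_0$ is constant. Take $v=\psi_0$ and

$$A=\sqrt{\lambda_n}\,\psi_0\psi_0^\top+\sum_{j=1}^{n-1}\sqrt{\lambda_j}\,\psi_j\psi_j^\top .$$

Let $x$ have at most $h$ nonzero entries. Write $\xi_j=\psi_j^\top x$, and let $\hat x$ be the unitary discrete Fourier transform of $x$.

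For $2l\le n-1$, the Hermitian matrix $[\hat x(a-b)]_{a,b=0}^l$ has rank at most $h$ and trace $(l+1)\xi_0$. Its squared Frobenius norm is at most $(l+1)\sum_{j=0}^{2l}\xi_j^2$. Cauchy–Schwarz, applied to its eigenvalues, gives $\sum_{j=0}^{2l}\xi_j^2\ge(l+1)\xi_0^2/h$. Taking $l=\lfloor i/2\rfloor$ yields

$$\sum_{j=1}^i\xi_j^2\ge\frac{(i+1-2h)_+}{2h}\,\xi_0^2\qquad(1\le i\le n-1).$$

Summation by parts, followed by (S.1) with $s=4h$ and $j=2h-1$, gives

$$\|Ax\|^2\ge\xi_0^2\Big(\lambda_n+\frac1{2h}\sum_{j=2h}^{n-1}\lambda_j\Big)\ge\frac{\lambda_n\xi_0^2}{\mu_{4h}}=\frac{(v^\top Ax)^2}{\mu_{4h}}.$$

Maximizing over $x$ supported on $T$ proves $\|P_Tv\|^2\le\mu_{4h}$. The bound for weights follows at once, and the bound on $Qv$ follows from Lemma S.2 applied to $Q^\top$. ∎

The next lemma is a finite-dimensional counting estimate of the kind used for Volterra operators¹⁹.

**Lemma S.5.** *Let $\Gamma\succeq0$ be a real $\ell\times\ell$ matrix of rank at most $d$, and let $J$ be real and skew-symmetric. Suppose that $\Gamma/2+J$ has positive real eigenvalues $\nu_1,\dots,\nu_\ell$. For $\tau>0$, at least $\frac2\pi\sum_j\arctan(\nu_j/\tau)-d$ singular values of $J$ are at least $\tau$.*

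*Proof.* For $\eta>0$, put $X=\Gamma/2+\eta I$ and $Y=\tau I-\mathrm iJ$. Both are Hermitian. Let $y_j$ be the eigenvalues of $X^{-1/2}YX^{-1/2}$.

For $0\le u\le1$, the eigenvalues of $X+\mathrm iuY$ have positive real parts. The sum of their principal arguments and the sum $\sum_j\arctan(uy_j)$ are both continuous branches of $\arg\det(X+\mathrm iuY)$ that vanish at $u=0$. They therefore agree at $u=1$:

$$\frac{\pi\ell}2-\sum_j\arctan\frac{\nu_j+\eta}\tau=\sum_j\arctan y_j .$$

Let $f$ be the number of nonpositive eigenvalues of $Y$. Exactly $f$ of the $y_j$ are nonpositive. The positive spectral subspace of $Y$ meets $\ker\Gamma$ in dimension at least $\ell-f-d$, so at least that many $y_j$ tend to $+\infty$ as $\eta\to0$. In the limit, the right side is at least $\frac\pi2(\ell-2f-d)$. Hence $2f\ge\frac2\pi\sum_j\arctan(\nu_j/\tau)-d$.

The spectrum of $\mathrm iJ$ is symmetric about zero, so $2f$ is the number of singular values of $J$ that are at least $\tau$. ∎

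Let $d=d(n,h)$ be the smallest number of rows of a real matrix $X$ with $n$ columns such that

$$\tfrac12I\preceq X_T^\top X_T\preceq\tfrac32I\qquad\text{whenever }|T|\le h.\tag{S.13}$$

Then $d(n,1)=1$, and the restricted isometry property of random matrices²¹ gives $d(n,h)=O(h\log(en/h))$.

**Theorem S.4.** *Suppose that $d=d(n,h)\le n/2$. For each inequality below, there is an invertible $n\times n$ matrix on which it holds for all $0\le\rho\le n$, all $1\le s\le n$, and all layouts with blocks of size at most $h$ and storage at most $n+\rho$:*

$$g_{\rm par}\le20\,\frac{(\rho+d)\mu_s}s,\qquad g_{\rm cyc}\le10^6\,\frac{(\rho+d)^2\mu_s}{ns}.$$

*The same holds for layouts $T_i=C\cup S_i$ with blocks of size at most $h$ and $\sum_i|S_i|\le n+\rho$, with both constants multiplied by 4.*

*Proof.* Fix $X$ as in (S.13), and note that $h\le d$. We treat the layouts $C\cup S_i$. The first assertion is the case $C=\emptyset$, for which we record the constants separately. If a column is omitted, both gaps vanish, so assume that every column occurs. For $j\notin C$, let $m_j\ge1$ count the blocks containing $j$. Then

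$$\sum_{j\notin C}(m_j-1)\le\rho+|C|.$$

*Parallel gap.* Let $X_0$ be $X$ with all but its first $2d$ columns replaced by zero, and let $A^\top A=I+(n/d)X_0^\top X_0$. The trace is at most $4n$ and $\lambda_n=1$, so (S.1) with $j=0$ gives $1/n\le5\mu_s/s$.

If $y\in\ker X$ is a unit vector supported on the first $2d$ coordinates, then $v=Ay$ is a unit vector with $A^\top v=y$. By (S.13),

$$\|P_Tv\|^2=y_T^\top(A_T^\top A_T)^{-1}y_T\le\frac{2d}n\|y_T\|^2 .$$

Suppose first that $C=\emptyset$. These vectors $y$ span a space of dimension at least $d$, so over an orthonormal basis the mean of each $y_j^2$ is at most $1/d$. Therefore

$$g_{\rm par}\le\frac2n\sum_{j\le2d}m_j\le\frac{2(2d+\rho)}n\le20\,\frac{(\rho+d)\mu_s}s .$$

For the version that allows $C\ne\emptyset$, retain instead the first $n_0=\min\{3d,n\}$ columns in $X_0$. The trace is now at most $5.5n$, so $1/n\le6.5\mu_s/s$, and the bound on $\|P_Tv\|^2$ is unchanged.

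If $n_0=3d$, the kernel vectors that vanish on $C$ span a space of dimension at least $d$. The same averaging gives $g_{\rm par}\le2(4d+\rho)/n\le52(\rho+d)\mu_s/s$.

If $n_0=n<3d$, the layout has at most $n+\rho$ column occurrences outside $C$. Use an orthonormal basis of the kernel vectors that vanish on $C$ if $|C|\le d/2$; it has at least $d/2$ members, and $g_{\rm par}\le4(n+\rho)/n\le78(\rho+d)\mu_s/s$. If $|C|>d/2$, take instead $v$ orthogonal to the span of $C$. For $j\notin C$ in a block $T$, (S.13) applied to the Schur complement gives $\|P_Tv\|^2\le(2d/n)\|(A^\top v)_{T\setminus C}\|^2$. Here it suffices to compare traces: on the orthogonal complement of the span of $C$, which has dimension $n-|C|\ge n/2$, the operator $\sum_iP_{T_i}$ has trace at most $n+\rho$. Thus $g_{\rm par}\le2(n+\rho)/n\le39(\rho+d)\mu_s/s$.

*Cyclic gap.* Let $A^\top A=X^\top X+\alpha I$ with $\alpha=1/(2n)$. The trace is at most $2n$ and $\lambda_n=\alpha$, so (S.1) gives $\alpha\le3n\mu_s/s$.

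We test on vectors $v=Ay/\alpha$, where $Xy=0$ and $y_C=0$. They satisfy $A^\top v=y$ and $\|v\|^2=\|y\|^2/\alpha$, and they are orthogonal to the span of $C$. On them the layout acts as the layout $(S_i\setminus C)$ of the matrix $(I-P_C)A$.

Let $G'$ be the Gram matrix of the $n'=n-|C|\ge n/2$ remaining columns of this matrix. It is a Schur complement of $A^\top A$, and the Woodbury identity gives $G'=\Gamma'+\alpha I$ with $\Gamma'\succeq0$ of rank at most $d$. Schur complements preserve spectral bounds. By (S.13), the principal submatrix of $\Gamma'$ on each $S_i\setminus C$ therefore lies between $I/2$ and $3I/2$.

Put $\rho'=\rho+|C|$, so that $\rho'+d\le2(\rho+d)$, with $\rho'=\rho$ if $C=\emptyset$. It suffices to prove

$$g_{\rm cyc}\le3\cdot10^5\,\alpha(\rho'+d)^2/n^2.\tag{S.14}$$

Suppose first that $\rho'+d\le n/100$, and put $\tau=n/(25(\rho'+d))\ge4$. Let $\ell=\sum_i|S_i\setminus C|$, so that $0.99n\le\ell\le2n$. Let $F\in\{0,1\}^{n'\times\ell}$ record which column occupies each position. Write

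$$\Gamma=F^\top\Gamma'F=D+L+L^\top,\qquad J=(L-L^\top)/2,$$

with $D$ block diagonal and $L$ strictly block lower triangular. The matrix $\Gamma/2+J=D/2+L$ has eigenvalues in $[1/4,3/4]$. By Lemma S.5 and $\arctan x\ge\pi x/4$ on $[0,1]$, we have $\|Jz\|\ge\tau\|z\|$ on a real subspace of dimension at least $\ell/(8\tau)-d>2\rho'+2d$.

Let $K$ be the block lower triangular part of $F^\top G'F$, including the diagonal blocks. It is invertible, and

$$K=D/2+\Gamma/2+J+\alpha K_1,$$

where $K_1$ has entries in $\{0,1\}$, so that $\|\alpha K_1\|\le1$.

Repeated columns occupy at most $2\rho'$ positions. The subspace above therefore contains $z\ne0$ such that $\Gamma z=0$, the vector $Kz$ vanishes at those positions, and $y=FKz$, extended by zero on $C$, satisfies $Xy=0$. Then $Kz=F^\top y$ and

$$\|y\|=\|Kz\|\ge(\tau-\tfrac74)\|z\|\ge\tau\|z\|/2 .$$

The equation $Kz=F^\top y$ says that the blocks of $z$ are the coefficients of the successive corrections in a sweep started at $v$. The diagonal blocks of $K$ have norm at most 2, so $\|v\|^2-\|Qv\|^2\le2\|z\|^2$. Hence

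$$g_{\rm cyc}\le8\alpha/\tau^2=5000\,\alpha(\rho'+d)^2/n^2 .$$

Now suppose that $\rho'+d>n/100$. If $d\le n/4$, at most $\rho'/3\le5n/12$ columns outside $C$ occur four or more times. More than $d$ other columns lie outside $C$, and some $0\ne y\in\ker X$ is supported on them. Then $\sum_i\|P_{T_i}v\|^2\le6\|y\|^2$. Lemma S.2 gives $g_{\rm cyc}\le24\alpha$, which implies (S.14).

If $d>n/4$, the theorem for the cyclic gap holds with $A=I$ instead, because then $\mu_s=s/n$ and its right side exceeds 1. ∎

The last theorem extends the rank-one example of Tu et al.⁷

**Theorem S.5.** *Let $2\le s\le n$. Let $X\in\mathbb R^{(s-1)\times n}$ have every $s-1$ columns linearly independent, and let $A^\top A=I+\beta X^\top X$. Then $\mu_s\ge1/n$ for all $\beta\ge0$. For every layout with $\sum_i(|T_i|-s+1)_+<n-s+1$, both gaps tend to zero as $\beta\to\infty$.*

*Proof.* Since $\lambda_s=\dots=\lambda_n=1$, the bound on $\mu_s$ follows from (S.1) with $j=s-1$.

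The kernel of $X$ has dimension $n-s+1$, and its vectors supported on $T_i$ form a space of dimension $(|T_i|-s+1)_+$. By hypothesis, some unit vector $y\in\ker X$ is orthogonal to all these spaces. Hence $y_{T_i}$ lies in the range of $X_{T_i}^\top$ for every $i$. The unit vector $v=Ay$ satisfies $A^\top v=y$, so

$$\|P_{T_i}v\|^2=y_{T_i}^\top(I+\beta X_{T_i}^\top X_{T_i})^{-1}y_{T_i}\longrightarrow0 .$$

Thus $g_{\rm par}\to0$, and Lemma S.2 gives $g_{\rm cyc}\to0$. ∎
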